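# Efficient decision frames and the price of coarseness in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frequentist decision maker restricts herself to a set of rules, her frame, and adopts the one that best fits the data. We ask which frame she should choose and what she loses by deciding this way. The setting is regression with quadratic payoffs, Gaussian noise of known variance, and $t$ observations stratified over $N$ observables. For every compact set of environments and every statistical procedure, we construct a frame that, with a fraction $\epsilon$ more data, matches the procedure in all those environments up to a remainder. Relative to the usual entropy bound $K/t$ on regret, the remainder is of order $(K/N+N^{-1/2})/\epsilon$. As a consequence, with one observation per observable, plain least squares on a suitable set attains the exact asymptotic minimax constant on every bounded star-shaped class whose minimax regret tends to zero no faster than $1/t$. Coarse frames cannot in general be this efficient. In an example with $k$ true categories, frames of size $D\geq k$ fall short by order $k^2/(Dt)$, up to $O(1/t)$.

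*JEL classification:* C44; D81

*Keywords:* Model selection; Overfitting; Complete class; Minimax regret; Categorization

## 1. Introduction

Much empirical work consists of writing down a model and fitting it. Al-Najjar and Pai [2] turn this practice into a theory of behavior. Their decision maker acts in two steps:

1. Before seeing the data, she commits to a *frame*, a set of decision rules.
2. She then uses the rule in the frame with the highest average payoff in the sample.

They show that limiting overfit forces someone who categorizes to use few categories. They leave open which frame is best. Behind that question lies a more basic one: is the procedure itself a good one? A Bayesian can shrink estimates, average over models and discount complicated explanations. The user of a frame can only forbid rules. If that is a serious handicap, the theory still rests on bounded rationality.

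This paper addresses both questions for regression, the first of their two leading examples. We assume quadratic payoffs, Gaussian noise of known variance, and a sample stratified over $N$ observables. The decision maker knows that the environment lies in a given compact set, whose statistical complexity is measured by an entropy index $K$.

Our first result is a complete class theorem for frames (Theorem 1). When $N$ is large relative to $K$, any procedure can be matched by a frame with slightly more data, in every environment of the set at once. The remainder is negligible on the scale $K/t$ at which regret is usually bounded. The competing procedure may be Bayesian, minimax or adaptive.

Second, frames attain exact minimax constants (Theorem 2). Take a bounded star-shaped class of regression functions, with one observation per observable, and suppose that its minimax regret vanishes no faster than $1/t$. Then unpenalized least squares over a suitable set has worst-case regret $(1+o(1))$ times the minimax regret. The general results known to us give this only up to a constant factor.

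Third, efficient frames cannot in general be coarse (Theorems 3 and 4). In our examples the outcome is known to depend on a few categories. An efficient frame must nevertheless be much richer than that categorization, so it must allow rules to respond to distinctions known to be irrelevant. The loss of the best frame falls as the permitted size of the frame grows.

The explanation is that a little freedom to fit noise raises a rule's sample payoff by far more than it lowers its true payoff. A frame that grants more of this freedom around plausible rules than around implausible ones steers the second step much as a prior would.

## 2. The setting

The set of observables $X$ has $N\geq2$ elements and carries a known distribution $\mu$ with full support. Outcomes and actions are real numbers, and the payoff is $u(y,a)=-(y-a)^2$. The set of all decision rules is $\mathbf F=\mathbb R^X$, with inner product $\langle f,f'\rangle=\sum_x\mu(x)f(x)f'(x)$ and norm $|\cdot|$.

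An *environment* is a regression function $\theta\in\mathbf F$. The outcome at $x$ is $\theta(x)$ plus standard normal noise. The best rule is then $\theta$ itself, and rule $f$ earns $|f-\theta|^2$ less.

A *stratified sample* of size $t$ has $t\mu(x)$ independent observations at each $x$. The vector of sample means is sufficient, and equals
$$s^t=\theta+g/\sqrt t,$$
where $g$ is a standard Gaussian vector of the Euclidean space $\mathbf F$. We take this formula as the definition of the sample for every real $t>0$. Section 4.5 considers observables drawn at random.

The decision maker knows that $\theta$ lies in a nonempty compact set $\Theta$. We call $\Theta$ *star-shaped* if some point of $\Theta$ is joined to every other point by a segment inside $\Theta$.

**Example 1** *(Nonparametric regression).* There is one observation at each of $N=t$ design points. The set $\Theta$ consists of the functions bounded by one that satisfy a Hölder bound, or are monotone, or are convex. Each of these sets is convex.

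**Example 2** *(Unknown categories).* There is a list of candidate partitions of $X$. The set $\Theta$ consists of the functions bounded by one that are constant on the cells of some partition on the list. It is star-shaped and usually not convex.

Throughout, $C$ and $c$ denote positive universal constants whose values may change from line to line.

## 3. Frames and procedures

### 3.1. The inference stage

A *frame* is a nonempty closed set $\mathcal F\subseteq\mathbf F$. Up to a term that does not depend on $f$, the sample payoff of $f$ is $-|f-s^t|^2$. The decision maker therefore selects the point $\varphi(s^t,\mathcal F)$ of $\mathcal F$ nearest to $s^t$. This point is almost surely unique, so tie-breaking plays no role. Her regret is
$$V_t(\mathcal F,\theta)=\mathbb E\,|\varphi(s^t,\mathcal F)-\theta|^2 .$$

### 3.2. The benchmark for model selection

A *procedure* is any measurable map $\delta$ from samples to rules. Its regret is $R_t(\delta,\theta)=\mathbb E|\delta(s^t)-\theta|^2$. By Jensen's inequality, randomization would not help. The best worst-case regrets of frames and of procedures are
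$$V_t^*(\Theta)=\inf_{\mathcal F}\sup_{\theta\in\Theta}V_t(\mathcal F,\theta),\qquad R_t^*(\Theta)=\inf_{\delta}\sup_{\theta\in\Theta}R_t(\delta,\theta).$$
The first is the model selection problem of [2], with the worst case taken over $\Theta$. The frame need not be a subset of $\Theta$.

Let $M(\rho)$ be the least number of closed balls of radius $\rho$, centered in $\Theta$, that cover $\Theta$. The *complexity* of $\Theta$ is
$$K_t(\Theta)=\log N+\inf_{\rho>0}\{t\rho^2+\log M(\rho)\}.$$
Apart from the term $\log N$, this is the entropy index of Yang and Barron [24]. It acts as an effective number of parameters: $R_t^*$ is at most of order $K_t/t$, and has that order in the usual nonparametric classes.

### 3.3. Why some knowledge is needed

If every environment is possible, restricting the set of rules always makes the worst case worse.

**Observation 1.** *The unrestricted frame has $V_t(\mathbf F,\theta)=N/t$ for all $\theta$. Every other frame has $V_t(\mathcal F,\theta)>N/t$ for some $\theta\in\mathbf F$.*

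All proofs are in Appendix B. For $N\geq3$, the James–Stein procedure has regret below $N/t$ everywhere. So there are things that procedures can do and frames cannot. The next section measures the difference.

## 4. Efficient frames

### 4.1. How much is lost by using a frame?

**Theorem 1.** *Let $\Theta$ be compact, let $t>0$, and put $K=K_t(\Theta)$. For every procedure $\delta$ there is a frame $\mathcal F$ such that, for all $\theta\in\Theta$ and all $\epsilon\in(0,1]$,*
$$V_{(1+\epsilon)t}(\mathcal F,\theta)\leq R_t(\delta,\theta)+\frac{C}{\epsilon}\left(\frac KN+\frac1{\sqrt N}\right)\frac Kt. \tag{1}$$

The coefficient on $R_t(\delta,\theta)$ is one, and a single deterministic frame serves for all $\theta\in\Theta$. If $K/N\to0$, we can let $\epsilon\to0$ slowly enough that the remainder is $o(K/t)$.

### 4.2. What does the frame look like?

Choose units so that $t=1$. We first replace $\delta$ by a Bayesian posterior mean that does essentially as well throughout $\Theta$. A posterior mean minimizes $|s-a|^2+p(a)$ over rules $a$, for a penalty $p\geq0$ determined by the prior. With a budget $B$ of order $K$, the frame is
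$$\mathcal F=\bigcup_{a:\ p(a)\leq B}\{f:\ |f-a|\leq r(a)\},\qquad r(a)=\frac{B-p(a)}{2\sqrt N}. \tag{2}$$
Each *anchor* $a$ comes with some *latitude* $r(a)$, and anchors with smaller penalties get more.

Informally, noise puts the sample at distance about $\sqrt N$ from every good anchor. Moving a distance $r$ toward the sample improves the fit by about $2r\sqrt N$, at a true cost of about $r^2$. Latitude thus pays anchor $a$ a subsidy of about $B-p(a)$ in sample payoff, and costs only order $K^2/N$.

The subsidy is inexact, and a small error in a penalty can move its minimizer a long way. The proof therefore does not show that the selected anchor is near the posterior mean. It shows that, with slightly less noise, the anchor is almost as near the truth.

### 4.3. Are frames minimax?

For star-shaped sets, the additional data can be dispensed with.

**Theorem 2.** *Let $\Theta$ be a compact star-shaped subset of the unit ball, and let $t\geq N$. Put*
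$$\bar R=R_t^*(\Theta)+\frac1t,\qquad \gamma=\frac{t\bar R}{N}\log^2\frac{8}{\bar R}.$$
*Then*
$$R_t^*(\Theta)\leq V_t^*(\Theta)\leq R_t^*(\Theta)+C(\gamma^{1/4}+\gamma)\bar R .$$

**Corollary 1.** *Let $t=N\to\infty$, and let $\Theta_t$ be compact star-shaped subsets of the unit ball. If $R_t^*(\Theta_t)\to0$ and $tR_t^*(\Theta_t)$ is bounded away from zero, then*
$$V_t^*(\Theta_t)/R_t^*(\Theta_t)\to1 .$$

The first condition says that uniform learning is possible at all. The second excludes classes that are easier than estimating one number. Under these conditions the corollary applies to Examples 1 and 2, whether or not the value of the minimax constant is known.

### 4.4. Can an efficient frame be coarse?

**Definition 1.** For a positive integer $D$, a frame has *size at most $D$* if it lies in a union of at most $e^D$ linear subspaces, each of dimension at most $D$.

This covers a categorization with $D$ cells, a regression on $D$ variables, any list of up to $e^D$ such models, and any subset of these. Every frame has size at most $N$.

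Fix a partition of $X$ into $k$ categories. Let $\Theta$ be the set of $\theta$ that are constant on categories and satisfy $|\theta|^2\leq k/t$. Give the frame twice as much data as its competitor, and define the *shortfall* at size $D$ by
$$S(D)=\sup_\delta\ \inf_{\mathcal F\text{ of size at most }D}\ \sup_{\theta\in\Theta}\ t\,\big[V_{2t}(\mathcal F,\theta)-R_t(\delta,\theta)\big].$$

**Theorem 3.** *For this $\Theta$ and $3\leq k\leq D\leq N$,*
$$c\,\frac{k^2}{D}-C\ \leq\ S(D)\ \leq\ C\,\frac{k^2}{D}+C .$$

Here $K\leq k+\log N$. Taking $D=N$ shows that the remainder in (1) at $\epsilon=1$ cannot be improved, apart from constants and an additive $O(1/t)$.

Coarseness is also costly to a decision maker who cares only about the worst case.

**Theorem 4.** *Fix a partition of $X$ into $2k$ categories, $k\geq3$. There is a compact convex set $\Theta$ of environments, all constant on categories and with $|\theta|^2\leq k/t$, such that $|tR_t^*(\Theta)-k/4|\leq4$ and the following hold.*

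1. *If $D\geq k$, every frame of size at most $D$ satisfies*
$$t\sup_{\theta\in\Theta}V_t(\mathcal F,\theta)\geq tR_t^*(\Theta)+c\,\frac{k^2}{D}-8 .$$
2. *As $k\to\infty$ with $2k\leq D\leq N$, frames of size at most $D$ can achieve worst-case regret $(1+o(1))R_t^*(\Theta)$ if and only if $D/k\to\infty$.*

Take $t=D=N$ and $k=\lfloor\alpha N\rfloor$, for a fixed $\alpha\in(0,1/2]$. Then $R_t^*\to\alpha/4$, while $\liminf V_t^*/R_t^*\geq1+c\alpha$. So the condition $R_t^*\to0$ in Corollary 1 cannot be replaced by a small fixed bound.

Proposition 3 of [2] shows that refining a categorization can hurt. There, the refinement lets actions vary freely across the new cells. Theorems 3 and 4 show that irrelevant distinctions have value when the frame can ration the response to them.

### 4.5. Randomly drawn observables

In [2] the observables are drawn independently from $\mu$. Theorem 1 carries over if each is sampled often.

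**Proposition 1.** *Let $\Theta$ be a compact subset of the unit ball, and let the observations be i.i.d. with $x\sim\mu$. Let $3\leq t<t'\leq2t$ be integers. Put $\epsilon=t'/t-1$, $K=K_t(\Theta)$ and*
$$\eta=\sqrt{\frac{\log t}{t\min_x\mu(x)}},$$
*and suppose $\eta\leq c\epsilon$. For every procedure using $t$ observations there is a frame whose regret with $t'$ observations exceeds that of the procedure, at every $\theta\in\Theta$, by at most*
$$\frac C\epsilon\left(\frac KN+\frac1{\sqrt N}+\eta\right)\frac Kt .$$

## 5. Discussion and conclusion

In Gaussian regression with many observables, restricting and then fitting is nearly as good as any other way of using data. Scarce data thus justify the use of a frame. They do not by themselves justify a coarse one.

The results rely on quadratic payoffs and Gaussian noise, which make posterior means penalized best fits. We prove nothing about general finite decision problems. The frames depend on $t$ and may be hard to compute. We have not optimized constants, and we do not claim that the dependence on $\epsilon$ in (1), or the exponent $1/4$ in Theorem 2, is sharp.

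### 5.1. Related literatures

*Categorization:* Fryer and Jackson [9] and Mohlin [16] optimize over partitions. We optimize over all frames and compare them with all procedures. Observation 1 is similar in spirit to Stoye's [22] result that minimax regret conditions on all covariates when environments are unrestricted.

*Sieves and least squares:* Estimation on a finite net at the minimax rate goes back to Le Cam [15] and Birgé [5]. Chatterjee [6] showed that least squares on $\Theta$ itself can miss that rate, and Prasadan and Neykov [20] study when it does. Neykov [17] characterizes the rate for convex sets, and Pathak and Zhivotovskiy [18, Appendix A] attain it by least squares on a net. These results hold up to constant factors. Our entropy bound in Section B.4 is the local packing argument of this literature. Exact constants have been obtained for particular classes by shrinkage estimators, as in Pinsker [19] and Donoho and Johnstone [7]. Al-Ghattas [1] shows that enlarging a convex constraint set can lower risk.

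*Penalties and benign overfitting:* Lemma 1 is a variant of Wald's [23] complete class argument. The representation of a posterior mean as a penalized fit, Lemma 2, is due to Gribonval [10]. The choice among anchors in (2) has the form of the square-root lasso of Belloni et al. [4]. That noise directions can act as a ridge penalty is known from Bartlett et al. [3] and Kobak et al. [13]. Here they implement the penalty of a general prior, in a model where every departure from the truth at a sample point is paid for.

*Delegation:* Choosing a frame amounts to delegating to an agent who believes the sample. The idea that additional decisions can stand in for transfers appears in Koessler and Martimort [14], Frankel [8] and Kleiner [12]. In (2) the additional decisions are supplied by sampling noise.

### 5.2. From priors to frames

Al-Najjar and Pai suggest using frames to select priors. Theorem 1 goes in the other direction. Given any prior on $\Theta$, take $\delta$ to be its posterior mean. Some frame then does nearly as well as that Bayesian in every environment of $\Theta$, in the sense of (1). This is a comparison of payoffs, and the two need not choose the same rule.

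## Appendix A. Two facts from statistical decision theory

**Fact 1** (Fano's inequality; see [17, Lemma 2.1]). *If $J\geq2$ points of $\Theta$ lie within distance $r$ of a common point and are more than $r/2$ apart, then*
$$R_t^*(\Theta)\geq\frac{r^2}{16}\left(1-\frac{tr^2/2+\log2}{\log J}\right).$$

**Fact 2** (James and Stein [11]). *Let $s=\theta+g$ in dimension $k\geq3$. The procedure $(1-(k-2)/|s|^2)s$ has regret at most $2+k\,b(\theta)$, where*
$$b(\theta)=\frac{|\theta|^2}{k+|\theta|^2}.$$

Its exact regret is $k-\mathbb E[(k-2)^2/(k-2+2Z)]$, with $Z$ Poisson of mean $|\theta|^2/2$. The bound follows by Jensen's inequality.

## Appendix B. Proofs

Multiplying rules, environments and samples by $\sqrt t$ turns sample size $t$ into sample size one and multiplies regrets by $t$. We use this normalization except where $t$ is displayed, and write $R=R_1$.

### B.1. Observation 1

The first claim is immediate. For the second we use a form of Stein's identity [21]. Let $d(s)$ be the distance from $s$ to $\mathcal F$. The function $d^2$ is locally Lipschitz, with gradient $2(s-\varphi(s,\mathcal F))$ almost everywhere. So at $s=\theta+g$,
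$$|\varphi(s,\mathcal F)-\theta|^2=|g|^2-\langle g,\nabla d^2(s)\rangle+d^2(s).$$
Put $q(\theta)=\mathbb E\,d^2(\theta+g)$. Gaussian integration by parts gives $V_1(\mathcal F,\theta)=N+q(\theta)-\nabla^2q(\theta)$, where $\nabla^2$ is the Laplacian.

Suppose $V_1\leq N$ everywhere, so that $\nabla^2q\geq q$. By the heat equation, $Q(\tau)=\mathbb E\,q(\sqrt\tau g)$ satisfies $Q'\geq Q/2$. But $Q$ grows at most linearly, because $d^2$ grows at most quadratically. Hence $Q(0)=0$. Then $d$ vanishes almost everywhere, and $\mathcal F=\mathbf F$. □

### B.2. Preliminaries

Choose $\rho>0$ and a $\rho$-net $\theta_1,\dots,\theta_M\in\Theta$ with $\rho^2+\log M+\log N\leq2K$. Note that $\log(2MN^4)\leq10K$.

**Lemma 1.** *For every procedure $\delta$ there is a prior $\pi$ on $\Theta$, with $\pi(\{\theta_j\})\geq1/(2MN^4)$ for each $j$, whose posterior mean $m$ satisfies $R(m,\theta)\leq R(\delta,\theta)+12/N$ on $\Theta$.*

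**Proof.** Let $\delta_0(s)$ be the projection of $\delta(s)$ on the ball of radius $N^{3/2}$ around $s$. If $|g|\leq N^{3/2}$, this ball contains $\theta$, so projection does not increase the loss. Otherwise the loss is at most $4|g|^2\leq4|g|^4/N^3$. Since $\mathbb E|g|^4\leq2N^2$, the regret $R_0=R(\delta_0,\cdot)$ is at most $R(\delta,\cdot)+8/N$. It is also continuous and at most $4N^3$.

Let $U$ be uniform on the net. For a prior $\nu$ on $\Theta$ and a procedure $\delta'$, put
$$J(\delta',\nu)=\int\big(R(\delta',\cdot)-R_0\big)\,d(\nu+N^{-4}U).$$
This is minimized over $\delta'$ by the posterior mean $m_\nu$ for the prior proportional to $\nu+N^{-4}U$. Comparison with $\delta_0$ shows that the minimum $J(\nu)$ is at most zero. The minimum is unchanged if procedures must take values in the convex hull of $\Theta$, and such procedures have continuous regret. So $J(\nu)$ is weakly upper semicontinuous and has a maximizer $\nu$.

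Fix $\theta$, let $1_\theta$ be the point mass there, and put $\nu_\alpha=(1-\alpha)\nu+\alpha1_\theta$. Then
$$J(\nu)\geq J(m_{\nu_\alpha},\nu_\alpha)\geq(1-\alpha)J(\nu)+\alpha J(m_{\nu_\alpha},1_\theta),$$
so $J(m_{\nu_\alpha},1_\theta)\leq0$. As $\alpha\to0$, $m_{\nu_\alpha}\to m_\nu$ pointwise and boundedly. Hence $J(m_\nu,1_\theta)\leq0$, which gives
$$R(m_\nu,\theta)\leq R_0(\theta)+N^{-4}\int R_0\,dU\leq R_0(\theta)+4/N.$$
Take $\pi$ proportional to $\nu+N^{-4}U$. □

For this prior, define
$$H(s)=-2\log\int e^{-|s-\vartheta|^2/2}\,d\pi(\vartheta),\qquad p(a)=\sup_s\{H(s)-|s-a|^2\}.$$

**Lemma 2.** *The function $p$ is lower semicontinuous, $p(a)\geq\operatorname{dist}(a,\Theta)^2$, and $p(\theta_j)\leq20K$. Moreover $H(s)\leq|s-a|^2+p(a)$, with equality at $a=m(s)$.*

**Proof.** The function $p$ is a supremum of continuous functions, and $p(a)\geq H(a)\geq\operatorname{dist}(a,\Theta)^2$. Keeping only the atom at $\theta_j$ gives $H(s)\leq|s-\theta_j|^2+20K$. The last inequality of the lemma holds by definition. For the equality, write $H(z)=|z|^2-2\psi(z)$, where $\psi$ is a log-Laplace transform, so is convex, and $\nabla\psi=m$. Then $z\mapsto H(z)-|z-a|^2$ is concave with gradient $2a-2m(z)$. When $a=m(s)$, it is maximized at $z=s$. □

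Now fix $\theta\in\Theta$ and put
$$W(v)=|v|^2-H(\theta+v)=2\log\int\exp\big(\langle\vartheta-\theta,v\rangle-|\vartheta-\theta|^2/2\big)\,d\pi(\vartheta).$$
By Lemma 2, for all $a$ and $v$,
$$2\langle a-\theta,v\rangle-|a-\theta|^2-p(a)\leq W(v),\quad\text{with equality at }a=m(\theta+v). \tag{3}$$

**Lemma 3.** *Let $g$ be a centered Gaussian vector with covariance at most the identity. With probability at least $1-2N^{-4}$, both $W(2g)\leq200K$ and $W(g)\geq-200K$.*

**Proof.** Put $h_j=\theta_j-\theta$ and $\xi=\max_j|\langle h_j,g\rangle|/|h_j|$, with $0/0=0$. By a union bound, $\xi^2\leq2\log(2MN^4)\leq20K$ except with probability $N^{-4}$.

For $\vartheta\in\Theta$ write $\vartheta-\theta=h_j+z(\vartheta)$, where $\theta_j$ is a nearest net point, so that $|z(\vartheta)|\leq\rho$. By Markov's inequality,
$$\int e^{2\langle z(\vartheta),g\rangle}\,d\pi(\vartheta)\leq N^4e^{2\rho^2}$$
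except with probability $N^{-4}$. Since $|\vartheta-\theta|^2\geq|h_j|^2/2-\rho^2$ and $2\xi|h_j|-|h_j|^2/4\leq4\xi^2$,
$$2\langle\vartheta-\theta,g\rangle-|\vartheta-\theta|^2/2\leq4\xi^2+\rho^2/2+2\langle z(\vartheta),g\rangle .$$
Outside the two exceptional events, therefore, $W(2g)\leq8\xi^2+5\rho^2+8\log N\leq200K$. Applying (3) to a net point within $\rho$ of $\theta$ gives $W(g)\geq-2\rho\xi-\rho^2-20K\geq-200K$. □

### B.3. Theorem 1

Put $B=600K$. If $N<8B$, the frame $\mathbf F$ has regret at most $N\leq64B^2/N$, and (1) holds. So assume $N\geq8B$.

Let $\mathcal A=\{a:p(a)\leq B\}$ and define $\mathcal F$ by (2). By Lemma 2, $\mathcal A$ is compact and contains the net. The latitude $r$ is upper semicontinuous and lies between $0$ and $\bar r=B/(2\sqrt N)$, so $\mathcal F$ is compact.

Fix $\theta\in\Theta$ and put $\lambda=(1+\epsilon)^{-1/2}$. Then $\lambda^2\geq1/2$ and $1-\lambda\geq\epsilon/4$. We compare the frame at the sample $s=\theta+\lambda g$ with the Bayesian at the sample $\theta+g$, for the same $g$. Write
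$$f=\varphi(s,\mathcal F),\qquad m=m(\theta+g),\qquad d(a)=|s-a|.$$

Let $G$ be the event that $W(2g)\leq B/3$, $W(g)\geq-B/3$ and $|g|^2\geq N/2$. By Lemma 3 and the Chernoff bound, its complement has probability at most $2N^{-4}+e^{-N/16}\leq CN^{-4}$. Steps 1–4 take place on $G$.

*Step 1: the sample is far from every anchor.* For $a\in\mathcal A$, (3) with $v=2g$ gives $4\langle a-\theta,g\rangle-|a-\theta|^2\leq4B/3$. Multiplying by $\lambda/2$, we obtain
$$2\lambda\langle a-\theta,g\rangle-|a-\theta|^2\leq B. \tag{4}$$
Thus $d(a)^2\geq\lambda^2|g|^2-B\geq N/8$. Since $\lambda|g|\geq\sqrt N/2$, we also have
$$d(a)\geq\lambda|g|-2B/\sqrt N. \tag{5}$$

*Step 2: the posterior mean is an anchor.* Apply (3) at $a=m$ with $v=2g$, and subtract twice the equality for $v=g$. This gives
$$|m-\theta|^2+p(m)\leq W(2g)-2W(g)\leq B, \tag{6}$$
so $m\in\mathcal A$. The same equality gives $2\langle m-\theta,g\rangle\geq W(g)\geq-B/3$. Hence $d(m)^2\leq\lambda^2|g|^2+2B$, and
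$$d(m)\leq\lambda|g|+4B/\sqrt N. \tag{7}$$

*Step 3: latitude costs little.* From now on, let $a$ be an anchor whose ball contains $f$. Since $\bar r\leq\sqrt N/16<\sqrt{N/8}$, the sample lies outside every ball in (2). So $a$ minimizes $d-r$ over $\mathcal A$, and
$$f=a+\beta(s-a),\qquad\beta=r(a)/d(a)\leq2B/N.$$
Expanding and using (4),
$$|f-\theta|^2=|a-\theta|^2+2\beta\big(\lambda\langle a-\theta,g\rangle-|a-\theta|^2\big)+r(a)^2\leq|a-\theta|^2+\frac{3B^2}{N}. \tag{8}$$

*Step 4: the anchor is nearly as good as the posterior mean.* Since $m\in\mathcal A$,
$$d(a)-d(m)\leq r(a)-r(m)=\frac{p(m)-p(a)}{2\sqrt N}. \tag{9}$$
By (5), (7) and (9), both $d(a)$ and $d(m)$ are within $5B/\sqrt N$ of $\lambda|g|$. Therefore
$$\left|\frac{d(a)+d(m)}{2\sqrt N}-\lambda\right|\leq\zeta,\qquad\text{where }\zeta=\frac{5B}{N}+\left|\frac{|g|}{\sqrt N}-1\right| .$$
Multiply (9) by $d(a)+d(m)$ and use $|p(m)-p(a)|\leq B$. This gives $d(a)^2-d(m)^2\leq\lambda(p(m)-p(a))+B\zeta$. Equivalently,
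$$|a-\theta|^2-|m-\theta|^2\leq\lambda\big[2\langle a-m,g\rangle+p(m)-p(a)\big]+B\zeta .$$
By (3) with $v=g$, the bracket is at most $|a-\theta|^2-|m-\theta|^2$. Rearranging,
$$|a-\theta|^2\leq|m-\theta|^2+\frac{B\zeta}{1-\lambda}. \tag{10}$$

*Step 5: expectations.* We have $\mathbb E\zeta\leq5B/N+\sqrt{2/N}$. The frame contains a net point within $\rho$ of $\theta$, so $|f-\theta|\leq\rho+2|g|$ always. As $\rho^2\leq N$, the Cauchy–Schwarz inequality shows that the complement of $G$ contributes at most $C/N$ to regret. By (8) and (10),
$$V_{1+\epsilon}(\mathcal F,\theta)\leq\mathbb E\big[|m-\theta|^2\,\mathbf 1_G\big]+\frac C\epsilon\left(\frac{K^2}{N}+\frac{K}{\sqrt N}\right). \tag{11}$$
Here $K\geq\log2$ has been used to absorb terms of order $1/N$. Lemma 1 now gives (1). □

### B.4. Theorem 2 and Corollary 1

The lower bound holds because every frame defines a procedure. For the upper bound, we first show that every star-shaped $\Theta$ satisfies
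$$R^*_{t/(1+\epsilon)}\leq(1+\epsilon)R_t^*. \tag{12}$$
Translate the center of $\Theta$ to zero and let $\lambda=(1+\epsilon)^{-1/2}$. Then $\lambda s^{t/(1+\epsilon)}$ is a sample of size $t$ from the environment $\lambda\theta\in\Theta$. Apply any procedure to it and divide the result by $\lambda$. This proves (12).

Next we bound the complexity. Put $n=t\bar R\geq1$, $\Lambda=\log(8/\bar R)\geq1$ and $r_0^2=32\bar R$. Let $r\geq r_0$. In the intersection of $\Theta$ with a ball of radius $r$, take a maximal set of points more than $r/2$ apart, and let $J$ be their number. Contracting them toward the center of $\Theta$ by the factor $r_0/r$ keeps them in $\Theta$. Since $r_0^2/16\geq2R_t^*$, Fact 1 gives
$$\log J\leq tr_0^2+2\log2\leq34n.$$
By maximality, the balls of radius $r/2$ around the original points cover the intersection. Hence $M(r/2)\leq e^{34n}M(r)$.

We have $M(2)=1$, and at most $2\Lambda$ halvings bring the radius down to $r_0$ or less. So $\log M(r_0)\leq68n\Lambda$. Also $\log N\leq\log t=\log n+\log(1/\bar R)\leq2n\Lambda$. Thus
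$$K_{t/(1+\epsilon)}\leq K_t\leq Cn\Lambda .$$

Apply Theorem 1 at sample size $t/(1+\epsilon)$ to nearly minimax procedures. Using (12) and $\gamma=n\Lambda^2/N$,
$$tV_t^*\leq tR_t^*+\epsilon n+\frac{Cn}{\epsilon}\big(\gamma+\sqrt\gamma\big).$$
The choice $\epsilon=\min\{1,\gamma^{1/4}\}$ proves the theorem. In the corollary, $\gamma=\bar R\log^2(8/\bar R)\to0$ and $\bar R=O(R_t^*)$. □

### B.5. Theorem 3

**Lemma 4.** *Let $\mathcal F$ have size at most $D$, and let $L$ be a subspace of dimension $n$. Any square-integrable random vector $v$ with values in $\mathcal F+L$ satisfies*
$$|\mathbb E\langle v,g\rangle|\leq\sqrt{(6D+2n)\,\mathbb E|v|^2}.$$

**Proof.** The set $\mathcal F+L$ lies in at most $e^D$ subspaces of dimension at most $D+n$. Let $P_i$ be the projections on them. Then $|\langle v,g\rangle|\leq|v|\max_i|P_ig|$ and $\mathbb E\exp(|P_ig|^2/4)\leq2^{(D+n)/2}$. By Jensen's inequality, $\mathbb E\max_i|P_ig|^2\leq4D+2(D+n)\log2\leq6D+2n$. Apply the Cauchy–Schwarz inequality. □

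*Upper bound.* Refine the partition to $D$ cells. By projection, sufficiency and Jensen's inequality, we may assume that $\delta$ takes values in $\Theta$ and depends only on the $D$ cell means. For a frame of rules constant on cells, the nearest point also depends only on those means. So Theorem 1 applies with the cells as observables, and gives a frame of size at most $D$. One ball of radius $\sqrt k$ covers $\Theta$, so $K\leq k+\log D$. The remainder in (1) is therefore at most
$$\frac C\epsilon\left(\frac{k^2}{D}+1\right). \tag{13}$$
Set $\epsilon=1$.

*Lower bound.* Let $L$ be the $k$-dimensional space of rules constant on categories. Let $\delta$ be the James–Stein procedure applied to the projection $s_L$ of the sample on $L$. For a frame of size at most $D$, put
$$\Delta=2+\sup_{\theta\in\Theta}\big[V_2(\mathcal F,\theta)-R(\delta,\theta)\big].$$
By Fact 2, $V_2(\mathcal F,\theta)\leq\Delta+k\,b(\theta)$ on $\Theta$. In particular $0\leq V_2(\mathcal F,0)\leq\Delta$. Also, every $\theta\in L$ with $|\theta|^2=k/2$ is within distance $\sqrt{\Delta+k/3}$ of $\mathcal F$.

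Now let the environment be zero, so that $s=g/\sqrt2$. The function
$$\Phi(s)=|s|^2-\operatorname{dist}(s,\mathcal F)^2=\max_{f\in\mathcal F}\{2\langle f,s\rangle-|f|^2\}$$
is convex, so $\mathbb E\Phi(s)\geq\mathbb E\Phi(s_L)$. The distance from $s_L$ to the sphere of radius $\sqrt{k/2}$ in $L$ has second moment at most one. Using $(x+y)^2\leq\frac54x^2+5y^2$,
$$\mathbb E\Phi(s)\geq\frac k2-\frac54\left(\Delta+\frac k3\right)-5=\frac k{12}-\frac54\Delta-5 .$$
On the other hand, Lemma 4 with $n=0$ gives
$$\mathbb E\Phi(s)\leq\sqrt2\,\mathbb E\langle\varphi(s,\mathcal F),g\rangle\leq\sqrt{12D\Delta}.$$
If $k\geq120$, the two bounds imply $\Delta\geq c\min\{k,k^2/D\}=ck^2/D$. If $k<120$, then $k^2/D<120$, and the claim follows from $\Delta\geq0$. □

### B.6. Theorem 4

**Lemma 5.** *Let $\theta$ be uniform on the sphere of radius $\rho$ in dimension $k\geq3$, and let $s=\theta+g$. The Bayes regret is at least $k\rho^2/(k+\rho^2)-1$.*

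**Proof.** Assume $\rho>0$ and put $z=\rho|s|$. Given $s$, the cosine $\chi$ of the angle between $\theta$ and $s$ has density proportional to $(1-\chi^2)^{(k-3)/2}e^{z\chi}$. Let $\alpha\in[0,1)$ be its mean. The posterior mean of $\theta$ is $m=\rho\alpha s/|s|$. Integration by parts gives
$$(k-1)\alpha=z\,\mathbb E[1-\chi^2\mid s]\leq z(1-\alpha^2).$$
Hence
$$(k-1)\,\mathbb E\frac{\alpha^2}{1-\alpha^2}\leq\mathbb E[z\alpha]=\mathbb E\langle m,s\rangle=\mathbb E\langle\theta,s\rangle=\rho^2 .$$
By Jensen's inequality, $1-\mathbb E\alpha^2\geq(k-1)/(k-1+\rho^2)$. The Bayes regret $\rho^2(1-\mathbb E\alpha^2)$ is therefore at least $(k-1)\rho^2/(k+\rho^2)$. □

Split the categories into two groups of $k$. Let $L_1$ and $L_2$ be the orthogonal subspaces spanned by the indicators of the categories in each group. With $b$ as in Fact 2, define
$$\Theta=\{\theta_1+\theta_2:\ \theta_i\in L_i,\ b(\theta_1)+b(\theta_2)\leq1/4\}.$$
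The constraint implies $|\theta_i|^2\leq k/3$. The function $\rho\mapsto\rho^2/(k+\rho^2)$ is increasing and convex on $[0,\sqrt{k/3}]$, so $\Theta$ is convex. Applying Fact 2 in each subspace gives $R_1^*\leq k/4+4$.

Let $v_1,v_2$ be independent uniform unit vectors in $L_1,L_2$. For radii $\rho_1,\rho_2\geq0$, consider the prior $\theta=\rho_1v_1+\rho_2v_2$, and put $b_i=\rho_i^2/(k+\rho_i^2)$. Call the radii *critical* if $b_1+b_2=1/4$. For critical radii the prior is supported on $\Theta$, and by Lemma 5 its Bayes regret is at least $k/4-2$. Thus $|R_1^*-k/4|\leq4$.

*Part 1.* Write the worst-case regret of the frame as $k/4-2+\Delta$, where $\Delta\geq0$, and put $\omega^2=2\Delta+4$. Let $f=\varphi(s,\mathcal F)$.

At critical radii, the linear procedure $\ell=b_1s_{L_1}+b_2s_{L_2}$ has average regret exactly $k/4$. The average regret of any procedure is the Bayes regret plus its mean squared distance from the posterior mean $m$. So $\mathbb E|\ell-m|^2\leq2$ and $\mathbb E|f-m|^2\leq\Delta$, whence
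$$\mathbb E|f-\ell|^2\leq\omega^2. \tag{14}$$

Consider the average amount by which the chosen rule outperforms the truth in the sample:
$$\Psi(\rho_1,\rho_2)=N-\mathbb E\operatorname{dist}(s,\mathcal F)^2=2\,\mathbb E\langle f-\theta,g\rangle-\mathbb E|f-\theta|^2 .$$
We estimate both its level and its slope at critical radii.

For the level, note that $\mathbb E\langle\ell-\theta,g\rangle=k/4$, and that $\mathbb E|f-\theta|^2$ is within $\omega^2/2$ of $k/4$. Lemma 4 applied to $f-\ell$, with $n=2k\leq2D$, gives
$$|\Psi-k/4|\leq2\omega\sqrt{10D}+\omega^2/2. \tag{15}$$

For the slope, differentiation under the expectation gives $\partial\Psi/\partial\rho_i=2\,\mathbb E\langle f-\theta,v_i\rangle$. By (14), this is within $2\omega$ of
$$2\,\mathbb E\langle\ell-\theta,v_i\rangle=-2(1-b_i)\rho_i=\frac{\partial}{\partial\rho_i}\,k\log(1-b_i).$$

Move along the critical curve from $(b_1,b_2)=(1/4,0)$ to $(1/8,1/8)$. Each radius changes monotonically, by at most $\sqrt{k/3}$. The quantity $k\sum_i\log(1-b_i)$ rises by $k\log(49/48)\geq k/49$. So $\Psi$ rises by at least $k/49-3\omega\sqrt k$. Comparing with (15) at the two endpoints,
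$$k/49\leq16\,\omega\sqrt D+\omega^2 .$$
Hence $\omega^2\geq ck^2/D$. The worst-case regret equals $k/4-4+\omega^2/2$, which is at least $R_1^*-8+\omega^2/2$.

*Part 2.* Necessity follows from part 1. For sufficiency, the argument leading to (13) applies to this $\Theta$ at sample size $1/(1+\epsilon)$. Together with (12), it gives frames of size at most $D$ with worst-case regret at most
$$(1+\epsilon)R_1^*+\frac C\epsilon\left(\frac{k^2}{D}+1\right).$$
If $k\to\infty$ and $D/k\to\infty$, let $\epsilon\to0$ slowly. □

### B.7. Proposition 1

Take $c\leq1/16$, so that $4\eta\leq\epsilon/4$ and $N\leq t$. Call a sample *balanced* if the count of each observable is within a factor $1\pm4\eta$ of its mean. By the Chernoff bound, a sample of size $t$ or $t'$ is unbalanced with probability at most $2t^{-4}$.

Put $t_1=(1+\epsilon/4)t$ and $t_2=(1+\epsilon/2)t$. The given procedure can be simulated from the stratified sample $s^{t_1}$, as follows. Draw the counts of a sample of size $t$. If they are balanced, add noise to $s^{t_1}$ to obtain sample means with the right variances, and generate the individual outcomes by sufficiency. Otherwise choose the zero rule. The simulation adds at most $2t^{-4}$ to regret.

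Take the frame of Section B.3 for the simulated procedure, noting that $K\leq K_{t_1}\leq2K$. In the case $N<8B$, use the unit ball in place of $\mathbf F$. In the original units either frame lies in a ball of radius $C$, so unbalanced samples contribute at most $Ct^{-4}$. Terms of this order are absorbed in the stated remainder.

Now rescale by $\sqrt{t_1}$ and condition on balanced counts for the sample of size $t'$. Let $w(x)$ be the ratio of the count at $x$ to its mean, and let $\lambda^2=t_1/t'$. The selected rule $\theta+h$ minimizes
$$\langle h,wh\rangle-2\lambda\langle h,\sqrt w\,g\rangle$$
over the frame, where $g$ is standard Gaussian. If $N<8B$, comparison with $\theta$ gives $|h|\leq C|g|$, which suffices. Otherwise comparison with a net point gives $|h|\leq C(\rho+|g|)$. Events of probability $CN^{-4}$ then contribute at most $C/N$.

The vector $g'=(\sqrt w-1)g/(4\eta)$ has covariance at most the identity, and $|g'|\leq|g|$. Outside an event of probability $CN^{-4}$, we have $|g|\leq2\sqrt N$ and the conclusion of Lemma 3 holds for both $g'$ and $-g'$. Then (3) gives $4|\langle a-\theta,g'\rangle|\leq|a-\theta|^2+4B/3$ for every anchor $a$. Since $\bar r|g'|\leq B$ and $\bar r^2\leq B$,
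$$|\langle f-\theta,g'\rangle|\leq C(|f-\theta|^2+K)\quad\text{for all }f\in\mathcal F .$$

Let $\theta+h'=\varphi(\theta+\lambda'g,\mathcal F)$, where $\lambda'^2=t_1/t_2$. The optimality of $h$ and of $h'$ gives, respectively,
$$|h|^2-|h'|^2\leq2\lambda\langle h-h',g\rangle+C\eta\big(|h|^2+|h'|^2+K\big),$$
$$2\lambda'\langle h-h',g\rangle\leq|h|^2-|h'|^2 .$$
We have $1-\lambda/\lambda'\geq\epsilon/8$. So, if $c$ is small enough,
$$|h|^2\leq|h'|^2+\frac{C\eta}{\epsilon}\big(|h'|^2+K\big).$$
Since $t_2/t_1-1\geq\epsilon/5$, Theorem 1 bounds $\mathbb E|h'|^2$ by the regret of the simulated procedure plus the remainder in (11). By (6) and (11), $\mathbb E|h'|^2$ is also at most $B$ plus that remainder. Use the first bound for the leading term and the second inside the parentheses. □
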